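\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{A short proof of De Palma's lower bounds to the output entropy of multi-mode quantum Gaussian channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of two results of De Palma on tensor powers of one-mode quantum Gaussian channels.
The first is that thermal states minimize the output entropy at any fixed finite input entropy, for the phase contravariant channels and for the entanglement breaking attenuators, amplifiers and additive noise channels.
The second is his lower bound, valid for inputs of finite energy, to the output entropy of the remaining attenuators, amplifiers and additive noise channels.
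We obtain both from one inequality for a family of Fisher informations, which follows from the Kadison--Schwarz inequality.
The argument works directly with any number of modes.
It does not use the one-mode theorem, a tensorization step, a convexity lemma or a previously known Stam inequality.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} optical link loses photons, and the amplifiers that make up for the loss add noise.
Converse theorems for such links require lower bounds to the entropy at the receiver.
For broadcast communication \cite{GSE} and trade-off coding \cite{WHG}, the bound has to depend on the input entropy and to hold for inputs entangled across many modes.
The minimum output entropy conjecture (Conjecture \ref{conj}) predicts that thermal inputs give the best such bound.

De Palma proved the conjecture for the entanglement breaking channels \cite[Corollary 5]{DP}, and deduced a lower bound for the other attenuators, amplifiers and additive noise channels \cite[Theorem 6]{DP}.
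His proof has four ingredients:
the conjecture for one mode, which is a substantial theorem \cite{DTG,BR};
an induction on the number of modes, based on measure-prepare representations and conditional entropies;
a convexity lemma for the thermal entropy curves \cite{DTGmulti};
and the integral Stam inequalities of \cite{DT,DH}.
Two recent preprints \cite{OAI,BM} obtain the sharp bound for attenuators and additive noise channels with much longer arguments, but neither proves it for amplifiers (see Remark \ref{rem:known}).

We prove both results of De Palma in full (Theorems \ref{thm:EB} and \ref{thm:main}), with a single inequality (Lemma \ref{lem:key}) in place of the four ingredients.
The idea is to let the input relax to a thermal state.
The output then relaxes to another thermal state, and it is enough to compare the rates at which the two entropies change.
Each rate is a weighted average of Fisher informations $J_s$ indexed by $0<s<1$.
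Data processing compares input and output at equal indices.
This is not enough, because the weights depend on the temperature, which the channel changes.
However, an entanglement breaking channel stays completely positive when it is followed by the transposition.
This lets us compare \emph{every} index at the output with \emph{every} index at the input, and the mismatch of the weights no longer matters.

Several of the tools are borrowed.
The quantum de Bruijn identity and the derivation of Stam inequalities from data processing are due to K\"onig and Smith \cite{KS}.
Our quadratic forms are monotone metrics \cite{Petz}, and the proof of their monotonicity from the Schwarz inequality follows Lesniewski and Ruskai \cite{LR}.
Its version with unequal indices is related to the characterization of the extreme metrics by measurements and preparations \cite{Mat}.
Carlen and Maas \cite{CM} combined intertwining relations with monotone metrics to prove the sharp entropy decay of the bosonic Ornstein--Uhlenbeck semigroup.
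Relaxation to thermal states and a cancellation of energy terms also appear in \cite{OAI}, where different weights are compared through an interpolation theorem.
The plan of Section \ref{sec:main}, to add noise until the channel becomes entanglement breaking, is De Palma's.

Section \ref{sec:QGC} fixes the notation and Section \ref{sec:MOE} states the conjecture.
Section \ref{sec:Fisher} proves the Fisher information inequality.
We apply it to the entanglement breaking channels in Section \ref{sec:EB} and to the other channels in Section \ref{sec:main}, and Section \ref{sec:concl} concludes.

\section{Quantum Gaussian channels}\label{sec:QGC}
We consider $n$ modes with ladder operators $a_1,\ldots,a_n$ and Hamiltonian $H=\sum_i a_i^\dag a_i$, and write $h(\rho)=\Tr[H\rho]/n$ for the energy per mode.
The thermal state $\omega_N=(N+1)^{-n}\left(\frac{N}{N+1}\right)^H$ has entropy $n\,g(N)$, where
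\begin{equation}\label{eq:g}
g(N)=(N+1)\ln(N+1)-N\ln N=1+\int_0^1\ln(N+s)\dd s\;,\qquad
g'(N)=\int_0^1\frac{\dd s}{N+s}\;.
\end{equation}
A trace class operator $X$ is determined by its normally ordered characteristic function
\begin{equation}
\chi_X(z)=\mathrm{e}^{|z|^2/2}\,\Tr[X D_z]\;,\qquad
D_z=\exp\sum_i\left(z_i a_i^\dag-\bar z_i a_i\right)\;,\qquad z\in\mathbb{C}^n\;.
\end{equation}
For $\eta\ge0$ and $y\ge\max\{0,\eta-1\}$, the $n$-mode channel $\Phi_{\eta,y}$ with gain $\eta$ and noise $y$ is defined by \cite[Chapter 12]{Hol}
\begin{equation}\label{eq:Phi}
\chi_{\Phi_{\eta,y}(X)}(z)=\mathrm{e}^{-y|z|^2}\,\chi_X(\sqrt{\eta}\,z)\;.
\end{equation}
It follows that
\begin{equation}\label{eq:rules}
\Phi_{\eta',y'}\circ\Phi_{\eta,y}=\Phi_{\eta'\eta,\,\eta'y+y'}\;,\qquad
\Phi_{\eta,y}(\omega_N)=\omega_{\eta N+y}\;,\qquad
h(\Phi_{\eta,y}(\rho))=\eta\,h(\rho)+y\;.
\end{equation}
Let $T$ be the transposition in the Fock basis.
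In the notation of \cite{DP}, the attenuators, amplifiers, additive noise channels and phase contravariant channels are, respectively,
\begin{equation}\label{eq:dict}
\mathcal{E}_{\eta,E}^{\otimes n}=\Phi_{\eta,(1-\eta)E}\;,\qquad
\mathcal{A}_{\kappa,E}^{\otimes n}=\Phi_{\kappa,(\kappa-1)(E+1)}\;,\qquad
\mathcal{N}_E^{\otimes n}=\Phi_{1,E}\;,\qquad
\tilde{\mathcal{A}}_{\kappa,E}^{\otimes n}=T\circ\Phi_{\kappa-1,\,\kappa-1+\kappa E}\;,
\end{equation}
with $0\le\eta\le1$, $\kappa\ge1$ and $E\ge0$ (see also \cite{QWG} for the last identity).
The channel $\Phi_{\eta,y}$ is entanglement breaking exactly when $y\ge\eta$.
All we need about this range is the following consequence of \eqref{eq:dict}:
\begin{equation}\label{eq:PPT}
\text{if }y\ge\eta\;,\text{ then }\quad T\circ\Phi_{\eta,y}=\tilde{\mathcal{A}}^{\otimes n}_{\eta+1,\,(y-\eta)/(\eta+1)}\quad\text{is a channel.}
\end{equation}

We use the following textbook facts.
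The adjoint of a channel $\Phi$ satisfies the Kadison--Schwarz inequality $\Phi^\dag(Z^\dag Z)\ge\Phi^\dag(Z)^\dag\,\Phi^\dag(Z)$ for every bounded $Z$ \cite{Choi}.
The entropy is concave, obeys Klein's inequality $S(\rho)\le-\Tr[\rho\ln\sigma]$, is lower semicontinuous in trace norm, and is continuous on every set of states with bounded energy \cite[Chapter 11]{Hol}.

We call a state $\rho$ \emph{regular} if $c\,\omega_M\le\rho\le C\,\omega_M$ for some $c,C,M>0$ (such states are also used in \cite{BM}).
A regular state is faithful, and its matrix elements in the Fock basis decay exponentially.
Hence it stays trace class after multiplication on either side by polynomials in the ladder operators.
If $\eta>0$, then $\Phi_{\eta,y}(\rho)$ is again regular, with the same $c$ and $C$ and with $M$ replaced by $\eta M+y$.

Any state $\rho$ of finite energy is the limit in trace norm of the regular states
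\begin{equation}\label{eq:approx}
\rho^{(k)}=\left(1-\frac1k\right)\frac{\Pi_k\,\rho\,\Pi_k}{\Tr[\Pi_k\,\rho]}+\frac{\omega_1}{k}\;,
\end{equation}
where $\Pi_k$ is the projector onto $H\le k$.
Their energies are bounded, so $S(\rho^{(k)})\to S(\rho)$ and $S(\Phi_{\eta,y}(\rho^{(k)}))\to S(\Phi_{\eta,y}(\rho))$.

\section{The minimum output entropy conjecture}\label{sec:MOE}
\begin{conj}\label{conj}
For every $n$-mode state $\rho$ of finite entropy,
\begin{equation}\label{eq:conj}
\frac{S(\Phi_{\eta,y}(\rho))}{n}\ge g\left(\eta\,g^{-1}\left(\frac{S(\rho)}{n}\right)+y\right)\;.
\end{equation}
\end{conj}
Thermal inputs give equality.
The transposition preserves the entropy, so this formulation includes the phase contravariant channels.
\begin{rem}\label{rem:known}
Besides the range $y\ge\eta$ treated in \cite{DP}, the known cases include:
\begin{itemize}
\item one mode \cite{DTG,BR}, and inputs that are diagonal in a product basis \cite{DTGmulti};
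\item attenuators with inputs of finite energy, as a consequence of the entropy photon-number inequality \cite{OAI}, whose proof combines a regularized variational problem with an interpolation theorem for quadratic forms;
\item additive noise channels, and attenuators with $S(\rho)\le n\,g(E)$, again with inputs of finite energy \cite{BM}, through a tensorized qubit inequality and a central limit argument.
\end{itemize}
We use none of these results.
\end{rem}

\section{A Fisher information inequality}\label{sec:Fisher}
Let $\rho=\sum_jp_j|j\rangle\langle j|$ be the spectral decomposition of a faithful state.
For $X$ trace class and $0<s<1$, define
\begin{equation}\label{eq:Q}
Q_s(X|\rho)=\sum_{j,k}\frac{|\langle j|X|k\rangle|^2}{s\,p_j+(1-s)\,p_k}
=\sup_{Z\text{ bounded}}\Big\{2\operatorname{Re}\Tr[Z^\dag X]-\Tr\left[\rho\left(s\,ZZ^\dag+(1-s)\,Z^\dag Z\right)\right]\Big\}\;.
\end{equation}
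The second equality follows by completing the square in each matrix element of $Z$; matrices with finitely many nonzero elements approach the supremum.

\begin{lem}\label{lem:mono}
Let $\Phi$ be a channel, and let $\rho$ and $\Phi(\rho)$ be faithful.
Then
\begin{equation}
Q_r(\Phi(X)|\Phi(\rho))\le Q_s(X|\rho)
\end{equation}
for $r=s$. If $T\circ\Phi$ is also a channel, the inequality holds for all $r,s\in(0,1)$.
\end{lem}
\begin{proof}
Let $Z$ be bounded and $W=\Phi^\dag(Z)$.
The Kadison--Schwarz inequality gives $\Phi^\dag(ZZ^\dag)\ge WW^\dag$ and $\Phi^\dag(Z^\dag Z)\ge W^\dag W$.
If $T\circ\Phi$ is a channel, we can also apply the inequality to its adjoint and to the transpose of $Z$.
Since the transposition reverses products, this gives $\Phi^\dag(Z^\dag Z)\ge WW^\dag$ and $\Phi^\dag(ZZ^\dag)\ge W^\dag W$.
In both cases of the lemma we therefore have
\begin{equation}
\Phi^\dag\left(r\,ZZ^\dag+(1-r)\,Z^\dag Z\right)\ge s\,WW^\dag+(1-s)\,W^\dag W\;.
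\end{equation}
As $\Tr[Z^\dag\Phi(X)]=\Tr[W^\dag X]$, the claim follows from \eqref{eq:Q}.
\end{proof}

For a regular state $\rho$, put $w_{jk}=\frac1n\sum_i|\langle j|a_i|k\rangle|^2$.
The commutation relations give
\begin{equation}\label{eq:sums}
\sum_{j,k}w_{jk}\,p_k=h(\rho)\;,\qquad\sum_{j,k}w_{jk}\,p_j=h(\rho)+1\;.
\end{equation}
We define the Fisher informations
\begin{equation}
J_s(\rho)=\sum_{j,k}w_{jk}\,\frac{(p_j-p_k)^2}{s\,p_j+(1-s)\,p_k}\;,\qquad0<s<1\;,
\end{equation}
which are finite by \eqref{eq:sums}.
For example, $J_s(\omega_N)=1/(N+s)$.

\begin{lem}[Fisher information inequality]\label{lem:key}
Let $\rho$ be regular, $\Phi=\Phi_{\eta,y}$ with $\eta>0$, $N\in\mathbb{R}$ and $N'=\eta N+y$.
Then
\begin{equation}\label{eq:key}
(N'+r)\big[(N'+r)\,J_r(\Phi(\rho))-1\big]\le\eta\,(N+s)\big[(N+s)\,J_s(\rho)-1\big]
\end{equation}
for $r=s\in(0,1)$. If $y\ge\eta$, the inequality holds for all $r,s\in(0,1)$.
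\end{lem}
\begin{proof}
Consider the operators
\begin{equation}
X_i=(N+1)\,a_i\,\rho-N\,\rho\,a_i\;,\qquad X_i'=(N'+1)\,a_i\,\Phi(\rho)-N'\,\Phi(\rho)\,a_i\;.
\end{equation}
We have $\chi_{a_i\rho}=-\partial_{\bar z_i}\chi_\rho$, and $[a_i,D_z]=z_iD_z$ gives $\chi_{\rho a_i}=\chi_{a_i\rho}+z_i\chi_\rho$.
Thus $\chi_{X_i}=-(\partial_{\bar z_i}+Nz_i)\chi_\rho$, and likewise for $X_i'$.
By \eqref{eq:Phi} and $N'-y=\eta N$,
\begin{equation}
\chi_{X_i'}(z)=-(\partial_{\bar z_i}+N'z_i)\left[\mathrm{e}^{-y|z|^2}\chi_\rho(\sqrt\eta\,z)\right]
=\sqrt\eta\;\mathrm{e}^{-y|z|^2}\chi_{X_i}(\sqrt\eta\,z)\;,
\end{equation}
that is, $X_i'=\sqrt\eta\,\Phi(X_i)$.
Lemma \ref{lem:mono} and \eqref{eq:PPT} now give, for the stated values of $r$ and $s$,
\begin{equation}\label{eq:contr}
Q_r(X_i'|\Phi(\rho))\le\eta\,Q_s(X_i|\rho)\;.
\end{equation}
With $m_{jk}=s\,p_j+(1-s)\,p_k$ we have $\langle j|X_i|k\rangle=\big(m_{jk}-(N+s)(p_j-p_k)\big)\langle j|a_i|k\rangle$.
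Expanding the square and using \eqref{eq:sums},
\begin{align}
\frac1n\sum_iQ_s(X_i|\rho)&=h(\rho)+s-2\,(N+s)+(N+s)^2J_s(\rho)\nonumber\\
&=h(\rho)-N+(N+s)\big[(N+s)\,J_s(\rho)-1\big]\;.
\end{align}
The same formula holds at the output, with $N'$ and $r$.
When we sum \eqref{eq:contr} over $i$, the energy terms cancel because $h(\Phi(\rho))-N'=\eta\,(h(\rho)-N)$, and \eqref{eq:key} remains.
\end{proof}

We will use the heat semigroup $\Phi_{1,t}$ and the Ornstein--Uhlenbeck semigroup $P^N_t=\Phi_{\mathrm{e}^{-t},\,(1-\mathrm{e}^{-t})N}$, with $N>0$.
Along either of them, the Fock matrix elements of the state obey the usual master equation $\dot\rho_t=\mathcal{L}(\rho_t)$, where
\begin{equation}
\mathcal{L}=\sum_i\left((\nu+\gamma)\,\mathcal{D}[a_i]+\nu\,\mathcal{D}[a_i^\dag]\right)\;,\qquad
\mathcal{D}[L](X)=LXL^\dag-\tfrac12\{L^\dag L,X\}\;.
\end{equation}
Here $(\nu,\gamma)=(1,0)$ for the heat semigroup and $(\nu,\gamma)=(N,1)$ for $P_t^N$.

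\begin{lem}[de Bruijn identity]\label{lem:dB}
If a regular state evolves under either semigroup, its entropy is differentiable in $t\ge0$, and
\begin{equation}\label{eq:dB}
\frac1n\,\frac{\mathrm{d}}{\mathrm{d}t}S(\rho_t)=\int_0^1\big[(\nu+\gamma s)\,J_s(\rho_t)-\gamma\big]\dd s\;.
\end{equation}
\end{lem}
\begin{proof}
We first justify the formula $\frac{\mathrm{d}}{\mathrm{d}t}S(\rho_t)=-\Tr[\mathcal{L}(\rho_t)\ln\rho_t]$.
On a bounded time interval we have $c\,\omega_{M_t}\le\rho_t\le C\,\omega_{M_t}$, with $M_t$ in a compact subset of $(0,\infty)$.
So the Fock matrix elements of $\rho_t$ and $\mathcal{L}(\rho_t)$ decay exponentially, uniformly in $t$.
The logarithm is operator monotone, so $\ln\rho_t+g'(M_t)H$ is uniformly bounded, and the matrix elements of $\ln\rho_t$ grow at most linearly.
They are also continuous in $t$.
Indeed, $\ln(\rho_t+\epsilon)$ is norm continuous in $t$ for $\epsilon>0$, and
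$0\le\ln(\rho_t+\epsilon)-\ln\rho_t\le\epsilon\,\rho_t^{-1}\le\epsilon\,(c\,\omega_{M_t})^{-1}$
as forms on finite combinations of Fock vectors.
Klein's inequality gives
\begin{equation}
-\Tr[(\rho_u-\rho_t)\ln\rho_u]\le S(\rho_u)-S(\rho_t)\le-\Tr[(\rho_u-\rho_t)\ln\rho_t]\;.
\end{equation}
Dividing by $u-t$ and letting $u\to t$, we obtain the formula by dominated convergence in the Fock basis.

The same bounds show that each term of $\mathcal{L}(\rho_t)\ln\rho_t$ is trace class.
In the eigenbasis of $\rho_t$, the trace of each term is a double series of constant sign, which therefore converges absolutely.
Adding them,
\begin{equation}
\frac1n\,\frac{\mathrm{d}}{\mathrm{d}t}S(\rho_t)=\sum_{j,k}w_{jk}\big(\nu\,p_j-(\nu+\gamma)\,p_k\big)\ln\frac{p_j}{p_k}\;.
\end{equation}
With $m_{jk}=s\,p_j+(1-s)\,p_k$ as before,
\begin{equation}
\ln\frac{p_j}{p_k}=\int_0^1\frac{p_j-p_k}{m_{jk}}\dd s\;,\qquad
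\nu\,p_j-(\nu+\gamma)\,p_k=(\nu+\gamma s)(p_j-p_k)-\gamma\,m_{jk}\;.
\end{equation}
The claim follows from Tonelli's theorem and $\sum_{j,k}w_{jk}(p_j-p_k)=1$.
\end{proof}

\section{Thermal inputs are optimal for the entanglement breaking channels}\label{sec:EB}
We first prove the tangent-line form of \eqref{eq:conj}, which we will use again in Section \ref{sec:main}.
\begin{prop}\label{prop}
Let $\Phi=\Phi_{\eta,y}$ with $y\ge\eta>0$.
Fix $N>0$, and put $N'=\eta N+y$ and $\lambda=\eta\,g'(N')/g'(N)$.
Then every regular state $\rho$ satisfies
\begin{equation}\label{eq:tangent}
\frac{S(\Phi(\rho))-\lambda\,S(\rho)}{n}\ge g(N')-\lambda\,g(N)\;.
\end{equation}
\end{prop}
\begin{proof}
Let $\rho_t=P_t^N(\rho)$ and $\sigma_t=\Phi(\rho_t)$.
By \eqref{eq:rules}, $\sigma_t=P_t^{N'}(\Phi(\rho))$.
Apply \eqref{eq:key} to $\rho_t$ and divide by $(N'+r)(N+s)$:
\begin{equation}
\frac{(N'+r)\,J_r(\sigma_t)-1}{N+s}\le\eta\,\frac{(N+s)\,J_s(\rho_t)-1}{N'+r}\qquad\text{for all }r,s\in(0,1)\;.
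\end{equation}
Integrate over the unit square.
Both sides factorize, and \eqref{eq:g} and \eqref{eq:dB} give
\begin{equation}
g'(N)\,\frac{\mathrm{d}}{\mathrm{d}t}S(\sigma_t)\le\eta\,g'(N')\,\frac{\mathrm{d}}{\mathrm{d}t}S(\rho_t)\;.
\end{equation}
Hence $S(\sigma_t)-\lambda S(\rho_t)$ is nonincreasing.
The state $\rho_t$ is obtained by mixing $\rho$ with $\omega_N$ at a beam-splitter of transmissivity $\mathrm{e}^{-t}$.
Thus $\rho_t\to\omega_N$ and $\sigma_t\to\omega_{N'}$ in trace norm as $t\to\infty$.
The energies stay bounded, so the entropies converge, and \eqref{eq:tangent} follows.
\end{proof}

\begin{thm}[{\cite[Corollary 5]{DP}}]\label{thm:EB}
If $y\ge\eta$, then \eqref{eq:conj} holds for every $n$ and every state of finite entropy.
Thus Conjecture \ref{conj} is true for the tensor powers of $\mathcal{E}_{\eta,E}$ with $E\ge\frac{\eta}{1-\eta}$, of $\mathcal{A}_{\kappa,E}$ with $E\ge\frac1{\kappa-1}$, of $\mathcal{N}_E$ with $E\ge1$, and of every $\tilde{\mathcal{A}}_{\kappa,E}$.
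\end{thm}
\begin{proof}
If $\eta=0$ the output is $\omega_y$, so let $\eta>0$.
For regular $\rho$, choose $N=g^{-1}(S(\rho)/n)$ in \eqref{eq:tangent}.
The approximation \eqref{eq:approx} extends the result to all states of finite energy.

Now let $\rho$ have only finite entropy.
For $\kappa>1$ we have
\begin{equation}
\Phi_{\eta,y}=\Phi_{\eta/\kappa,\,y_\kappa}\circ\Phi_{\kappa,\kappa-1}\;,\qquad y_\kappa=y-\eta+\eta/\kappa\ge\eta/\kappa\;.
\end{equation}
The Kraus operator of the quantum-limited amplifier $\Phi_{\kappa,\kappa-1}$ that leaves the environment in the vacuum is $K=\kappa^{-(H+n)/2}$.
Write $K\rho K=q_\kappa\,\rho_\kappa$, where $\rho_\kappa$ is a state.
It has finite energy, and $\Phi_{\kappa,\kappa-1}(\rho)\ge q_\kappa\,\rho_\kappa$.
The entropy is concave and nonnegative, hence
\begin{equation}
S(\Phi_{\eta,y}(\rho))\ge q_\kappa\,S(\Phi_{\eta/\kappa,\,y_\kappa}(\rho_\kappa))
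\ge q_\kappa\,n\,g\left(\frac\eta\kappa\,g^{-1}\left(\frac{S(\rho_\kappa)}{n}\right)+y_\kappa\right)\;.
\end{equation}
As $\kappa\to1$, we have $q_\kappa\to1$, $y_\kappa\to y$ and $\rho_\kappa\to\rho$ in trace norm.
Lower semicontinuity of the entropy gives \eqref{eq:conj}.
The list of channels follows from \eqref{eq:dict}.
\end{proof}

\section{The lower bound for the remaining channels}\label{sec:main}
In the variables $(\eta,y)$, the three bounds of \cite{DP} become a single statement.
\begin{thm}[{\cite[Theorem 6]{DP}}]\label{thm:main}
Let $\eta>0$ and $\max\{0,\eta-1\}\le y\le\eta$, with $(\eta,y)\ne(1,0)$, and put
\begin{equation}\label{eq:Delta}
\Delta=\int_0^1\ln\frac{\eta+(1-\eta)\,s}{y+(1-\eta)\,s}\dd s\;.
\end{equation}
For every $n$ and every $n$-mode state $\rho$ of finite energy,
\begin{equation}\label{eq:main}
\frac{S(\Phi_{\eta,y}(\rho))}{n}\ge g\left(\eta\,g^{-1}\left(\frac{S(\rho)}{n}+\Delta\right)+\eta\right)-\Delta\;.
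\end{equation}
For the three families of channels, the gain and the value of $\Delta$ are:
\begin{itemize}
\item $\mathcal{E}_{\eta,E}^{\otimes n}$ with $0\le E\le\frac\eta{1-\eta}$: gain $\eta$ and $\Delta=g\big(\frac{\eta}{1-\eta}\big)-g(E)$;
\item $\mathcal{A}_{\kappa,E}^{\otimes n}$ with $0\le E\le\frac1{\kappa-1}$: gain $\kappa$ and $\Delta=g\big(\frac1{\kappa-1}\big)-g(E)$;
\item $\mathcal{N}_E^{\otimes n}$ with $0<E\le1$: gain $1$ and $\Delta=-\ln E$.
\end{itemize}
\end{thm}
\begin{proof}
The listed values follow from \eqref{eq:g} and \eqref{eq:dict}, with the substitution $s\mapsto1-s$ for the amplifier.
In particular $0\le\Delta<\infty$.
By \eqref{eq:approx} we may assume that $\rho$ is regular.
Set
\begin{equation}
N_0=g^{-1}\left(\frac{S(\rho)}{n}+\Delta\right)\;,\qquad\lambda=\frac{\eta\,g'(\eta N_0+\eta)}{g'(N_0)}\;.
\end{equation}
By \eqref{eq:g}, $\eta\,g'(\eta N_0+\eta)<\frac1{N_0+1}<g'(N_0)$, so $0<\lambda<1$.
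We add noise to both the input and the channel:
\begin{equation}
\rho_t=\Phi_{1,\lambda t/\eta}(\rho)\;,\qquad y_t=y+(1-\lambda)\,t\;,\qquad
\sigma_t=\Phi_{\eta,y_t}(\rho_t)=\Phi_{1,t}(\Phi_{\eta,y}(\rho))\;.
\end{equation}
Fix $s\in(0,1)$ and let $b=y_t+(1-\eta)s$, which is positive.
Apply \eqref{eq:key} to $\rho_t$ and $\Phi_{\eta,y_t}$, with $r=s$ and with the real number $N$ defined by $\eta\,(N+s)=\lambda b/(1-\lambda)$.
Then $N'+s=\eta\,(N+s)+b=b/(1-\lambda)$, and \eqref{eq:key} becomes the Stam inequality
\begin{equation}
J_s(\sigma_t)-\frac{\lambda^2}{\eta}\,J_s(\rho_t)\le\frac{(1-\lambda)^2}{y_t+(1-\eta)\,s}\;.
\end{equation}
Integrating over $s$ and using \eqref{eq:dB} for the heat semigroup, we see that the continuous function
\begin{equation}
t\mapsto\frac{S(\sigma_t)-\lambda\,S(\rho_t)}{n}-(1-\lambda)\int_0^1\ln\big(y_t+(1-\eta)\,s\big)\dd s
\end{equation}
has nonpositive derivative for $t>0$.
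Compare its value at $0$ with its value at the time $t^*$ at which $y_{t^*}=\eta$.
At that time Proposition \ref{prop} applies with $N=N_0$, and we get
\begin{equation}
\frac{S(\sigma_0)-\lambda\,S(\rho)}{n}
\ge\frac{S(\sigma_{t^*})-\lambda\,S(\rho_{t^*})}{n}-(1-\lambda)\,\Delta
\ge g(\eta N_0+\eta)-\lambda\,g(N_0)-(1-\lambda)\,\Delta\;.
\end{equation}
Since $g(N_0)=S(\rho)/n+\Delta$, this is \eqref{eq:main}.
\end{proof}

\begin{rem}
The two excluded endpoints are trivial.
For $\eta=y=0$ both sides of \eqref{eq:main} vanish.
For $(\eta,y)=(1,0)$ the channel is the identity and $\Delta$ is infinite; read as a limit, \eqref{eq:main} says $S(\rho)\ge S(\rho)$.
\end{rem}

\section{Conclusions}\label{sec:concl}
Both entropy bounds of \cite{DP} follow from Lemma \ref{lem:key} and the de Bruijn identity.
With independent indices $r$ and $s$, the lemma gives the sharp bound for the entanglement breaking channels and all inputs of finite entropy (Theorem \ref{thm:EB}).
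With $r=s$, it extends that result to a bound for the other channels and inputs of finite energy (Theorem \ref{thm:main}).
The second bound is the entropy inequality on which the broadcast and trade-off converses of \cite{DP} rest.
The number of modes enters the argument only as a normalization.
Our comparison of unequal indices requires $y\ge\eta$, and we do not prove Conjecture \ref{conj} outside that range.

\end{document}
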